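# Linear Symbolic Bounds with an Uninterpreted Function: Decidable for Four Branches, Undecidable for Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cyphert, Feldman, Kincaid, and Reps compute symbolic upper bounds by reducing a term with respect to a cone of inequalities. Their bounds are optimal within the cone, but use only function applications that come from the input. We determine how far this restriction can be lifted in linear real arithmetic with rational coefficients and one unary uninterpreted function. Given a disjunction of $k$ conjunctions, we ask whether a term has a linear bound over chosen variables, where the bound may apply the function to new arguments and nest it freely. The question is decidable for $k\le4$. It is undecidable for $k=5$, even for one fixed formula. For that formula, if bounds may also contain products, no algorithm finds a bound of least effective degree.

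## 1 Introduction

This paper studies the following instance of the *optimal symbolic-bound synthesis* (OSB) problem of Cyphert et al. [2023].

> **Given** a formula $\phi=\phi_1\lor\dots\lor\phi_k$, a linear term $t$, and a set $W$ of variables, **decide** whether there is a linear term $s$ such that
>
> 1. (Bound) $\phi\models t\le s$, and
> 2. (Restriction) every variable of $s$ belongs to $W$.

A *linear term* is built from variables and rational constants by addition, multiplication by rational scalars, and a unary symbol $f$. Each *branch* $\phi_i$ is a conjunction of equations and strict or non-strict inequalities between linear terms. Entailment is over the reals, with $f$ an arbitrary function. We call $s$ a *$W$-bound*. In program analysis, the branches are paths, $W$ contains the inputs, and $f$ stands for an operation that the analysis does not model.

Cyphert et al. solve OSB exactly for a polyhedron and for a cone of polynomials. They reach these cases heuristically, after naming each function application in the input by a fresh variable. They note that this loses bounds that need new applications. One might hope to recover all such bounds when the arithmetic is linear and the function is uninterpreted, since an SMT solver can then check any candidate. Whether this is possible depends on the number of branches.

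**Theorem 1.1.** *For the problem above:*

1. *If $k\le4$, the existence of a $W$-bound is decidable, and a bound of least effective degree among linear terms can be computed.*
2. *There are a fixed $\phi$ with five branches and a fixed $W$ for which it is undecidable, given $t$, whether a $W$-bound exists.*

Effective degree is the desirability order of Cyphert et al., recalled in §3.1. The procedure for four branches comes with no bound on its running time. The results concern an uninterpreted $f$, and make no claim about floor or reciprocal.

**Contributions.**

1. An encoding of the word problem in five branches, which also rules out optimizing effective degree when bounds may contain products (§4).
2. A reduction of bound synthesis to simultaneous congruences between terms (§5).
3. A moment criterion that solves these congruences for three branches (§6).
4. A decision procedure for four branches (§7).

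Related work is in §8, and the proofs are in the appendices.

## 2 Overview

Let $W=\{x,y\}$ and $t=z$, and consider
$$(x=0\land z=f(y))\ \lor\ (y=0\land z=f(x)).$$
The term $f(x+y)$ is a bound. No linear combination of $1,x,y,f(x),f(y)$ is one: the first branch forces the coefficient of $f(y)$ to be $1$, and the second forces it to be $0$. So new applications are needed already for two branches.

Now take three branches:
$$(x=0\land z=0)\ \lor\ (y=0\land z=0)\ \lor\ (x=y\land z=g).$$
For $g=f(2x)-2f(x)+f(0)$, the second difference $f(x+y)-f(x)-f(y)+f(0)$ equals $z$ on every branch. For $g=f(x)-f(0)$ there is no bound. Indeed, if $f$ is the identity, a bound is an affine function that is non-negative on both axes. It is therefore constant, and fails on the third branch.

The two cases differ in the first-order behavior of $g$ at the point where the branches meet. Although $f$ is arbitrary, the obstructions behave like its derivatives. With $k$ branches, we will see that only orders up to $k-2$ matter. First derivatives act as linear operators, and second derivatives act as a product.

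The branches can also store operators. The five values
$$m,\quad m',\quad m+m',\quad m+am',\quad m+bm'$$
encode two operators $a$ and $b$. We use them to move the letters $a$ and $b$ from one side of a product to the other, which is enough to simulate string rewriting. Four values encode only one operator. The possible obstructions can then be listed, and our algorithm searches that list.

## 3 Background

### 3.1 Terms and Congruences

Modulo the vector-space laws, the linear terms over a set $Z$ of variables form a $\mathbb Q$-vector space $T(Z)$. It has a basis consisting of $1$, the variables, and the terms $f(v)$ for $v\in T(Z)$. The *depth* of a term is its nesting depth of $f$.

An *algebra* is a $\mathbb Q$-vector space with a distinguished element $1$ and an arbitrary self-map $f$. A *congruence* is a subspace $N$ such that $u-v\in N$ implies $f(u)-f(v)\in N$. Sums and intersections of congruences are congruences.

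A *frame* is a finite set $D\subseteq T(Z)$ contained in its *space* $K=\operatorname{span}(1,Z,f(D))$. Every finite set of terms lies in the space of some frame. A subspace $E\subseteq K$ is *closed* if $d-d'\in E$ implies $f(d)-f(d')\in E$ for $d,d'\in D$. In that case $f$ is a partial map on $K/E$, defined on the classes of $D$.

The *free completion* of $K/E$ is the algebra obtained by repeatedly adjoining a new basis vector as the value of $f$ wherever $f$ is undefined. Each term of $K$ evaluates there to its own class, so the congruence generated by $E$ meets $K$ exactly in $E$. Membership in a finitely generated congruence is therefore decidable: choose a large enough frame and close the generators.

*Effective degree* is defined also for terms with products, written in expanded form. It is a pair, compared lexicographically. Constants have degree $(0,0)$, variables in $W$ have degree $(0,1)$, and other variables have degree $(1,0)$. Products add degrees, sums take the maximum, and $f(p)$ has the degree of $p$.

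### 3.2 Polynomial Maps and Ideals

**Fact 3.1** (Fréchet's theorem; see Djoković [1969]). *Let $g$ be a map between $\mathbb Q$-vector spaces such that*
$$\sum_{I\subseteq\{1,\dots,4\}}(-1)^{|I|}\,g\Big(u+\sum_{j\in I}u_j\Big)=0$$
*for all $u,u_1,\dots,u_4$. Then $g(u)=g_0+g_1(u)+g_2(u,u)+g_3(u,u,u)$, where each $g_d$ is symmetric and $d$-linear.*

**Fact 3.2** [Derksen and Sidman 2002, Proposition 2.2]. *Let $I_1,\dots,I_k$, with $k\ge2$, be ideals generated by linear forms in a polynomial ring over $\mathbb Q$. Then $J=(I_1\cap\dots\cap I_{k-1})+I_k$ is $(k-1)$-regular. In particular, if $a$ is homogeneous of degree at least $k-1$ and $xa\in J$ for every variable $x$, then $a\in J$.*

### 3.3 Systems

A *system* $Y$ consists of a vector space $Y_0$, its *center*, and linear maps $\pi_i:Y_0\to Y_i$ to $k$ *leaves*. A homomorphism is a family of linear maps that commutes with the $\pi_i$. Direct sums, tensor products, and symmetric powers are taken componentwise.

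A tuple $(y_i)\in\bigoplus_{i=1}^kY_i$ *lifts* in $Y$ if some $y\in Y_0$ has $\pi_iy=y_i$ for all $i$. A tuple of representatives lifts if its image in the leaves does.

The *unit* system $\mathbf 1$ has one-dimensional spaces and identity maps. A system is *unit-free* if its maps are onto and their kernels span the center. For a system $Y$ with onto maps, let $Y^\circ$ be the subsystem consisting of $\sum_i\ker\pi_i$ and its images. It is unit-free. Choosing a complement of its center shows that it is a direct summand of $Y$.

The remaining facts are used only in §7. Let $k=4$ and $\mathbb F=\overline{\mathbb Q}$. Systems over $\mathbb F$ are the modules over a tame hereditary algebra of type $\widetilde D_4$. For an $\mathbb F[\theta]$-module $M$, let $Y(M)$ have center $M^2$, four leaves $M$, and maps
$$(m,m')\ \mapsto\ m,\quad m',\quad m+m',\quad m+\theta m'.$$

**Fact 3.3** [Prest 1998; Ringel 1998]. *An indecomposable pure-injective module over a tame hereditary algebra is finite-dimensional, generic, adic, or Prüfer.*

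For systems, up to a permutation of the leaves, the last three kinds are the $Y(M)$ with
$$M=\mathbb F(\theta),\qquad M=\mathbb F[[\varepsilon]],\qquad M=\mathbb F((\varepsilon))/\mathbb F[[\varepsilon]],$$
where $\theta=\lambda+\varepsilon$ and $\lambda\in\mathbb F$ in the last two cases. The values $\lambda\ne0,1$ give the homogeneous tubes. The value $\lambda=0$ and its permutations account for the six exceptional simple regular modules. We call these systems, together with the finite-dimensional ones, *test systems*.

A *pp formula* is an existentially quantified finite conjunction of homogeneous linear equations. It defines a subspace in each system. We write $\chi\subseteq\psi$ if the inclusion holds in every system. The next lemma is a standard consequence of Fact 3.3 and a criterion of Ziegler [1984].

**Lemma 3.4.** *Let $\chi_0\supseteq\chi_1\supseteq\cdots$ and $\psi_0\subseteq\psi_1\subseteq\cdots$ be pp formulas in the same free variables, with $\chi_n\not\subseteq\psi_n$ for all $n$. Then some test system contains a tuple that satisfies every $\chi_n$ and no $\psi_n$.*

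**Fact 3.5** [Ax and Kochen 1966; Ershov 1965]. *The first-order theory of the ring $\mathbb F[[\varepsilon]]$, with constants from $\mathbb F[\varepsilon]$, is decidable.*

## 4 Five Branches

In this section we construct the formula of Theorem 1.1(2).

### 4.1 Operators from Differences

Fix a finitely presented monoid $\mathcal M$ on two generators $a,b$ with undecidable word problem [Matiyasevich 1967]. Put
$$(\tau_1,\dots,\tau_5)=(0,\ 1,\ -1,\ a+3,\ b-3).$$
In the Banach algebra $\ell^1(\mathcal M)$, the elements $a,b$ have norm one. The Neumann series therefore gives an inverse $r_{ij}$ of $\tau_i-\tau_j$ for all $i\ne j$. Let $S$ be the $\mathbb Q$-subalgebra generated by $a$, $b$, and the $r_{ij}$. It has countable dimension and contains $\mathbb Q[\mathcal M]$.

Let $\Gamma$ be an alphabet with one letter for each of these generators, so that the free associative algebra $\mathbb Q\langle\Gamma\rangle$ maps onto $S$. Assign distinct positive integers $c_\gamma$ to the letters. Define the following abbreviations for linear terms:
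$$\partial_\gamma u=\frac{8f(c_\gamma+u)-8f(c_\gamma-u)-f(c_\gamma+2u)+f(c_\gamma-2u)}{12},$$
$$u*v=\frac{f(u+v)+f(-u-v)-f(u-v)-f(v-u)}{4}.$$
Note that $\partial_\gamma0=u*0=0*v=0$.

Take variables $\xi,\eta$. For a word $w=\gamma_1\cdots\gamma_n$, put
$$w\xi=\partial_{\gamma_1}\cdots\partial_{\gamma_n}\xi,\qquad \eta w=\partial_{\gamma_n}\cdots\partial_{\gamma_1}\eta.$$
Extend both notations linearly to $\mathbb Q\langle\Gamma\rangle$.

### 4.2 The Formula

A *left vector* is an element of $S^5$ of the form $(m+m'\tau_i)_i$ with $m,m'\in S$. A *right vector* is an element $(n_i)_i\in S^5$ with $\sum n_i=\sum\tau_in_i=0$. Left vectors are closed under left multiplication by $S$, and right vectors under right multiplication. A left vector $(m_i)$ and a right vector $(n_i)$ satisfy
$$\sum_i m_in_i=0.\tag{1}$$

We choose finite sets $\mathcal L,\mathcal R\subseteq\mathbb Q\langle\Gamma\rangle^5$ that map to left and right vectors, respectively. Let $e_i$ be the $i$th coordinate vector. The set $\mathcal L$ contains:

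- $(1,1,1,1,1)$ and $(\tau_1,\dots,\tau_5)$;
- $(u-v)e_1$ for each defining relation $u=v$ of $\mathcal M$;
- for each $i\ne j$, the vector $(r_{ij}(\tau_l-\tau_j))_l$ with its $i$th entry replaced by $1$.

The set $\mathcal R$ contains:

- $q^l=(\tau_l-1)e_1-\tau_le_2+e_l$ for $l=3,4,5$;
- for each $i\ne j$, the vector $e_i+ne_l-(1+n)e_{l'}$, where $l,l'$ are two distinct indices outside $\{i,j\}$ and $n=-r_{ll'}(\tau_i-\tau_{l'})$.

The last item of each list has entry $1$ at $i$ and entry $0$ at $j$.

Let $W=\{x_p:p\in\mathcal L\}\cup\{y_q:q\in\mathcal R\}$. The variables $\xi,\eta$, and one more variable $\zeta$, lie outside $W$. With $\zeta_1=\eta$ and $\zeta_2=\dots=\zeta_5=0$, define
$$\phi=\bigvee_{i=1}^5\Big(\zeta=\zeta_i\ \land\ \bigwedge_{p\in\mathcal L}x_p=p_i\xi\ \land\ \bigwedge_{q\in\mathcal R}y_q=\eta q_i\Big).$$

Each branch is a list of assignments, and defines a substitution $\sigma_i:T(W)\to T'$, where $T'=T(\{\xi,\eta\})$. Let
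$$B=\{(\sigma_1s,\dots,\sigma_5s):s\in T(W)\}.$$
Let $T'_0$ be the congruence of terms that become $0$ when $\xi=\eta=0$. It is closed under $\partial_\gamma$ and $*$.

The operations $\partial_\gamma$ and $*$ are not linear. However, the errors can be corrected on one branch without disturbing the others.

**Lemma 4.1.** *There is a congruence $J$ on $T'$ with $J^5\subseteq B$ such that, on $T'_0$ and modulo $J$, every $\partial_\gamma$ is linear and $*$ is bilinear.*

### 4.3 Undecidability

For words $w,w'$ over $\{a,b\}$, let $t_{w,w'}=((w-w')\xi)*\zeta$.

**Theorem 4.2.** *If $w=w'$ in $\mathcal M$, then $\phi\models t_{w,w'}=s$ for some $s\in T(W)$. Otherwise, for every $s\in T(W)$, there is a model of $\phi$ in which $s<t_{w,w'}$ and $f$ vanishes on $\mathbb Q$.*

This proves Theorem 1.1(2). Since each candidate can be checked, it also follows that the bit size of the smallest $W$-bound, when one exists, has no computable upper bound in terms of the size of $t$.

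Cyphert et al. allow products in bounds. Products make it easy to find some bound for these instances, but the optimum remains uncomputable.

**Corollary 4.3.** *Allow products in bounds. Then $t_{w,w'}$ always has a bound of effective degree at most $(0,2)$. It has one of effective degree at most $(0,1)$ exactly when $w=w'$ in $\mathcal M$.*

## 5 Reduction to Congruences

We now turn to the algorithm. The first step describes all bounds for one branch.

**Lemma 5.1.** *Given a branch, $t$, and $W$, one can decide whether the branch is satisfiable. If it is, one can compute a frame over $W$ with space $K$, a subspace $E\subseteq K$, and a rational polyhedron $\Pi\subseteq K$ with the following property. The $W$-bounds for the branch form the set $\Pi+N$, where $N$ is the congruence on $T(W)$ generated by $E$.*

Discard the unsatisfiable branches. If none remains, every term is a bound. Otherwise apply the lemma to obtain $\Pi_i$ and $N_i$, and let $D$ be the union of the frames. We use the following notation from now on:
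$$V=T(W),\qquad U=\operatorname{span}(1,W),\qquad K=U\oplus\operatorname{span}f(D),$$
$$E_i=K\cap N_i,\qquad N=N_1+\dots+N_k.$$
By §3.1, the $E_i$ and $K\cap N$ are computable.

Let $X$ be the system with center $V$ and leaves $V/N_i$. For a system $Y$, define
$$L(Y)=\Big\{\kappa\in\bigoplus_iK\otimes Y_i:\ \kappa\text{ lifts in }X\otimes Y\Big\}.$$
A $W$-bound exists exactly when
$$L(\mathbf 1)\cap(\Pi_1\times\dots\times\Pi_k)\ne\emptyset.\tag{2}$$
Once the finite-dimensional space $L(\mathbf 1)$ is known, (2) is a linear program.

## 6 Moments

Let $\mathbb Q[V]$ be the group algebra of $V$, with basis $\delta_v$. Identifying $f(v)$ with $\delta_v$ gives $V=U\oplus\mathbb Q[V]$ and $K=U\oplus\mathbb Q[D]$. We write $\kappa^U$ and $\kappa^f$ for the two parts of a term or tuple $\kappa$.

Let $\mathbb Q[X]$ be the system with center $\mathbb Q[V]$ and leaves $\mathbb Q[V/N_i]$. Lifting in $\mathbb Q[X]$ means finding a finitely supported signed measure with prescribed marginals.

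For $\mu=\sum_v\delta_v\otimes y_v$ and $c\in V$, define
$$m^j_c(\mu)=\sum_{v\in c+N}(v-c)^j\otimes y_v,\qquad \operatorname{sum}_c(\mu)=\sum_{v\in c+N}v\otimes y_v,$$
where $(v-c)^j$ is a symmetric power. These definitions make sense at the center and at each leaf, and they commute with the maps $\pi_i$. We apply them to tuples componentwise.

**Lemma 6.1.** *Let $k\ge2$. Let either $Y=\mathbf 1$ and $e=0$, or $Y$ be unit-free and $e=1$. Choose one point $c$ in each coset of $N$. A tuple $\mu$ lifts in $\mathbb Q[X]\otimes Y$ if and only if*

- *(a) every $k-1$ of its components have a common lift, and*
- *(b) $m^j_c(\mu)$ lifts in $\operatorname{Sym}^jX^\circ\otimes Y$ for every chosen $c$ and every $0\le j\le k-2-e$.*

Let $C\subseteq D$ represent the cosets of $N$ that meet $D$. Call $\mu\in\bigoplus_i\mathbb Q[D]\otimes Y_i$ *admissible* if it satisfies (a), and satisfies (b) for $c\in C$ and $j\ne1$. The omitted condition is again a lifting problem in $X\otimes Y$, which leads to a recursion.

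**Lemma 6.2.** *For $k$ and $Y$ as in Lemma 6.1, $L(Y)$ is the least subspace $L$ that contains $\bigoplus_iE_i\otimes Y_i$ and is closed under this rule:*

> *If $\kappa^U$ lifts in $U\otimes Y$, $\kappa^f$ is admissible, and $\operatorname{sum}_c(\kappa^f)\in L$ for all $c\in C$, then $\kappa\in L$.*

For $Y=\mathbf 1$ and $k\le4$, admissibility involves problems with fewer branches, equality of total masses, and, when $k=4$, second moments. For the last case, put $K^\circ=K\cap N$ and
$$R=\{\kappa\in(K^\circ\otimes K^\circ)^4:\ \kappa\text{ lifts in }X\otimes X\}.$$

**Theorem 6.3.** *For $k\le3$, one can compute $L(\mathbf 1)$ and the space of tuples in $\mathbb Q[D]^k$ that lift in $\mathbb Q[X]$. For $k=4$, one can compute them from $R$.*

## 7 Four Branches

In this section $k=4$. We compute $R$ by approximating it from both sides.

### 7.1 Approximation from Below

We first replace condition (a) by a lifting problem in a finite-dimensional system.

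**Lemma 7.1.** *One can compute a finite-dimensional system $G$ with onto maps, and a linear map $\iota:\mathbb Q[D]\to G_0$, with the following property. For every $Y$ with onto maps, a tuple $\mu\in\bigoplus_i\mathbb Q[D]\otimes Y_i$ satisfies (a) exactly when its image lifts in $G\otimes Y$.*

Next we define finite-dimensional systems $Z_n$, each with a linear map $\rho_n$ from $K$ to its center. Let $Z_0=K\otimes\mathbf 1$ and let $\rho_0$ be the identity. To obtain $Z_{n+1}$, start with
$$(U\otimes\mathbf 1)\ \oplus\ G\ \oplus\ \bigoplus_{c\in C}(\mathbf 1\oplus Z_n).$$
The map $\rho_{n+1}$ sends $U$ identically to the first summand. For $d\in D\cap(c+N)$, it sends $f(d)$ to the vector with $\iota\delta_d$ in $G$, with $(1,\rho_nd)$ in the summand indexed by $c$, and with zero elsewhere. Finally, divide the $i$th leaf by $\pi_i\rho_{n+1}(E_i)$.

There is a homomorphism $Z_0\to Z_1$ carrying $\rho_0$ to $\rho_1$. By induction it gives homomorphisms $Z_n\to Z_{n+1}$ carrying $\rho_n$ to $\rho_{n+1}$. Hence the computable spaces
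$$R_n=\{\kappa\in(K^\circ\otimes K^\circ)^4:\ (\rho_n\otimes\rho_n)\kappa\text{ lifts in }Z_n\otimes Z_n\}$$
increase with $n$.

**Lemma 7.2.** $R=\bigcup_nR_n$.

The chain stabilizes, but equality of two consecutive members does not tell us that it has. We need a way to certify that no more elements will appear.

### 7.2 Approximation from Above

For any system $Y$, define
$$L_n(Y)=\Big\{\kappa\in\bigoplus_iK\otimes Y_i:\ (\rho_n\otimes\mathrm{id})\kappa\text{ lifts in }Z_n\otimes Y\Big\},$$
$$H_n(Y)=\{h\rho_n:\ h\in\operatorname{Hom}(Z_n,Y)\}\subseteq\operatorname{Hom}(K,Y_0).$$
Both are defined by pp formulas. The $L_n$ increase and the $H_n$ decrease. The construction of $Z_{n+1}$ gives two recursions.

**(L)** A tuple lies in $L_{n+1}(Y)$ exactly when it is congruent modulo $\bigoplus_iE_i\otimes Y_i$ to some $\kappa$ with these properties: $\kappa^U$ lifts in $U\otimes Y$; the image of $\kappa^f$ lifts in $G\otimes Y$; and, for each $c\in C$, $m^0_c(\kappa^f)$ lifts in $Y$ and $\operatorname{sum}_c(\kappa^f)\in L_n(Y)$.

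**(H)** A map $g$ lies in $H_{n+1}(Y)$ exactly when $\pi_ig(E_i)=0$ for all $i$, and there are $h\in\operatorname{Hom}(G,Y)$, $y_c\in Y_0$, and $g_c\in H_n(Y)$ such that
$$g(f(d))=h(\iota\delta_d)+y_c+g_c(d)\qquad(c\in C,\ d\in D\cap(c+N)).$$

Now extend scalars to $\mathbb F$. Put $L_\infty=\bigcup_nL_n$ and $H_\infty=\bigcap_nH_n$. For $\kappa\in(K^\circ\otimes K^\circ)^4\otimes\mathbb F$ and a linear map $g:K\to Y_0$, let $\kappa(g)=((\mathrm{id}\otimes\pi_ig)\kappa_i)_i$. Define
$$R(Y)=\{\kappa:\ \kappa(g)\in L_\infty(Y)\text{ for all }g\in H_\infty(Y)\}.$$

**Lemma 7.3.** *$R\otimes\mathbb F$ is the intersection of the $R(Y)$ over all test systems $Y$.*

**Lemma 7.4.** *Given a test system $Y$, one can enumerate a sequence of subspaces whose intersection is $R(Y)$.*

### 7.3 The Decision Procedure

Enumerate the $R_n$. In parallel, enumerate the subspaces of Lemma 7.4 for all test systems, and keep their running intersection. Stop when this intersection equals some $R_n\otimes\mathbb F$. By Lemmas 7.2 and 7.3, and because the ambient space is finite-dimensional, this eventually happens, and then $R=R_n$.

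Theorem 6.3 and the linear program (2) now decide whether a $W$-bound exists. If so, we find one by enumerating terms and checking entailment.

A linear term has effective degree $(0,0)$, $(0,1)$, or $(1,0)$. To minimize it, we look first for an $\emptyset$-bound, then for a $W$-bound, and otherwise return $t$. This proves Theorem 1.1(1).

## 8 Related Work

*Symbolic bounds and abstract domains.* The OSB problem and effective degree are due to Cyphert et al. [2023]. Kincaid et al. [2023] give complete consequence finding for a weak theory of polynomial arithmetic. The logical product of Gulwani and Tiwari [2006] combines linear arithmetic with uninterpreted functions, and its join can create new applications. Its completeness guarantee restricts the terms that may appear in the result. We know of no earlier decidability or undecidability result for the unrestricted problem of §1.

*Unification and synthesis.* Without arithmetic, finding one term that equals $t$ under each of several sets of equations is a case of simultaneous rigid $E$-unification with one variable. Degtyarev et al. [2000] prove that problem EXPTIME-complete, and solvable in polynomial time for any fixed number of rigid equations. Theorem 4.2 shows that, over a chosen set of variables, five sets of equations become undecidable once linear combinations are available. Caulfield et al. [2015] prove undecidability of syntax-guided synthesis with uninterpreted functions, using a grammar with conditionals and several invocations of the unknown. Our instances have one unknown term and no conditionals. Hozzová and Bjørner [2025] synthesize programs over linear arithmetic and uninterpreted functions, but allow case distinctions in the output.

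*Differences and moments.* Free completion goes back to Evans [1951], and the equality propagation in Lemma 5.1 follows Nelson and Oppen [1979]. The use of iterated differences in Lemma 4.1 is the idea behind higher commutators [Aichinger and Mudrinski 2010]. Moment conditions on marginals are familiar in discrete tomography; Stolk and Batenburg [2010] treat line sums on planar grids algebraically. Lemma 6.1 is a version for arbitrary rational subspaces, and its degree bound comes from Derksen and Sidman [2002].

*Subspace problems.* The classification of quadruples of subspaces [Gelfand and Ponomarev 1972] and the encoding of two operators by five subspaces are classical. Baur [1975, 1980] proved that the first-order theory of five subspaces is undecidable and that of four is decidable. Those results concern sentences about all systems. Our problem concerns one infinite-dimensional system, generated by a non-linear operation, and neither half of Theorem 1.1 is an instance of them.

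## References

- E. Aichinger and N. Mudrinski. 2010. Some applications of higher commutators in Mal'cev algebras. *Algebra Universalis* 63.
- J. Ax and S. Kochen. 1966. Diophantine problems over local fields III: Decidable fields. *Ann. of Math.* 83.
- W. Baur. 1975. Decidability and undecidability of theories of abelian groups with predicates for subgroups. *Compositio Math.* 31.
- W. Baur. 1980. On the elementary theory of quadruples of vector spaces. *Ann. Math. Logic* 19.
- B. Caulfield, M. N. Rabe, S. A. Seshia, and S. Tripakis. 2015. What's decidable about syntax-guided synthesis? arXiv:1510.08393.
- J. Cyphert, Y. Feldman, Z. Kincaid, and T. Reps. 2023. Optimal symbolic bound synthesis. arXiv:2310.13144.
- A. Degtyarev, Y. Gurevich, P. Narendran, M. Veanes, and A. Voronkov. 2000. Decidability and complexity of simultaneous rigid E-unification with one variable and related results. *Theoret. Comput. Sci.* 243.
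- H. Derksen and J. Sidman. 2002. A sharp bound for the Castelnuovo–Mumford regularity of subspace arrangements. *Adv. Math.* 172. arXiv:math/0109035.
- D. Ž. Djoković. 1969. A representation theorem for $(X_1-1)(X_2-1)\cdots(X_n-1)$ and its applications. *Ann. Polon. Math.* 22.
- Yu. L. Ershov. 1965. On the elementary theory of maximal normed fields. *Dokl. Akad. Nauk SSSR* 165.
- T. Evans. 1951. The word problem for abstract algebras. *J. London Math. Soc.* 26.
- I. M. Gelfand and V. A. Ponomarev. 1972. Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space. *Colloq. Math. Soc. János Bolyai* 5.
- S. Gulwani and A. Tiwari. 2006. Combining abstract interpreters. *PLDI*.
- P. Hozzová and N. Bjørner. 2025. Synthesiz3 this: An SMT-based approach for synthesis with uncomputable symbols. arXiv:2504.16536.
- Z. Kincaid, N. Koh, and S. Zhu. 2023. When less is more: Consequence-finding in a weak theory of arithmetic. *POPL*.
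- Yu. Matiyasevich. 1967. Simple examples of undecidable associative calculi. *Soviet Math. Dokl.* 8.
- G. Nelson and D. C. Oppen. 1979. Simplification by cooperating decision procedures. *ACM TOPLAS* 1.
- M. Prest. 1998. Ziegler spectra of tame hereditary algebras. *J. Algebra* 207.
- C. M. Ringel. 1998. The Ziegler spectrum of a tame hereditary algebra. *Colloq. Math.* 76.
- A. Stolk and K. J. Batenburg. 2010. An algebraic framework for discrete tomography: Revealing the structure of dependencies. *SIAM J. Discrete Math.* 24.
- M. Ziegler. 1984. Model theory of modules. *Ann. Pure Appl. Logic* 26.

## A Proofs for Section 3 (Background)

**Proof of Lemma 3.4.** Ziegler's criterion [1984, Theorem 4.4] concerns a proper filter $p$ of pp formulas. It says that $p$ is the pp-type of a tuple in an indecomposable pure-injective module if, for all $\alpha_1,\alpha_2\notin p$, there is $\chi\in p$ with
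$$(\chi\land\alpha_1)+(\chi\land\alpha_2)\notin p.$$

The filter generated by the $\chi_n$ contains no $\psi_n$. Extend it to a filter $p$ that is maximal with this property. If $\alpha_1,\alpha_2\notin p$, maximality gives $\chi\in p$ and $n$ such that $\chi\land\alpha_1\subseteq\psi_n$ and $\chi\land\alpha_2\subseteq\psi_n$. Their sum is then contained in $\psi_n$, so it is not in $p$. The criterion and Fact 3.3 finish the proof. ∎

## B Proofs for Section 4 (Five Branches)

**Proof of Lemma 4.1.** The set $B$ is a subalgebra of $(T')^5$. For $i\ne j$, there are two variables in $W$ that $\sigma_i$ sends to $\xi,\eta$ and $\sigma_j$ sends to $0$. Substituting them into $u\in T'$ gives an element of $B$ whose $i$th entry is $u$. If $u\in T'_0$, its $j$th entry is $0$.

Let $J_i=\{u:ue_i\in B\}$. This is a congruence. Indeed, if $u-v\in J_i$, choose $z\in B$ with $z_i=v$, and note that
$$(f(u)-f(v))e_i=f(z+(u-v)e_i)-f(z)\in B.$$
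Put $J=\bigcap_iJ_i$. Then $J^5\subseteq B$.

Fix $i$, a term $u\in T'$, and four terms $u_j\in T'_0$ indexed by $j\ne i$. Choose $z,z^j\in B$ with $z_i=u$, $z^j_i=u_j$, and $z^j_j=0$. The element
$$\sum_{I\subseteq\{1,\dots,5\}\setminus\{i\}}(-1)^{|I|}f\Big(z+\sum_{j\in I}z^j\Big)$$
of $B$ vanishes at every $j\ne i$. So every fourth difference of $f$ with increments in $T'_0$ lies in $J_i$. Since $i$ was arbitrary, it lies in $J$.

Apply Fact 3.1 to the map $u\mapsto f(c+u)$ from $T'_0$ to $T'/J$. For $c=c_\gamma$ we get $\partial_\gamma u\equiv g_1(u)$. For $c=0$ we get $u*v\equiv2g_2(u,v)$. ∎

**Proof of Theorem 4.2.** Write $t=t_{w,w'}$. It equals $((w-w')\xi)*\eta$ on the first branch and $0$ on the others.

*The words are equal.* For $\alpha,\beta\in\mathbb Q\langle\Gamma\rangle$, let $[\alpha,\beta]_i$ be the class of $(\alpha\xi*\eta\beta)e_i$ in the vector space $(T')^5/B$. By Lemma 4.1, this is bilinear in $\alpha,\beta$.

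Let $p\in\mathcal L$ and $q\in\mathcal R$. The tuples $(p_i\xi)_i$ and $(\eta q_i)_i$ lie in $B$. Apply the operators $\partial_\gamma$, take linear combinations, and correct by elements of $J^5$. This shows that $((\alpha p_i)\xi)_i$ and $(\eta(q_i\beta))_i$ lie in $B$. Applying $*$ gives
$$\sum_i[\alpha p_i,\ q_i\beta]_i=0.\tag{3}$$
Taking $q=q^l$, and for $p$ the first two vectors of $\mathcal L$, we obtain
$$[\alpha,(\tau_l-1)\beta]_1-[\alpha,\tau_l\beta]_2+[\alpha,\beta]_l=0,\tag{4}$$
$$[\alpha\tau_l,\beta]_l=[\alpha,\tau_l\beta]_2.\tag{5}$$

For $l=3$ we have $\tau_l=-1$, so (5) and (4) show that the first three brackets coincide. Then (4) for $l=4,5$ shows that all five coincide, and we drop the index. Now (5) gives
$$[\alpha a,\beta]=[\alpha,a\beta],\qquad[\alpha b,\beta]=[\alpha,b\beta].$$

For a defining relation $u=v$, equation (3) with $p=(u-v)e_1$ and $q=q^3$ gives $[\alpha(u-v),\beta]=0$. Hence $[\alpha(u-v)\beta,1]=0$ for all words $\alpha,\beta$ over $\{a,b\}$. Summing along a derivation of $w=w'$ gives $[w-w',1]_1=0$. This says that some $s\in T(W)$ equals $t$ on every branch.

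*The words differ.* Let $A=\mathbb Q\oplus S\oplus S\oplus S$, with distinguished element $(1,0,0,0)$ and
$$f(c,m,n,z)=\begin{cases}(0,\gamma m,n\gamma,0)&\text{if }c=c_\gamma,\\(0,0,0,mn)&\text{if }c=0,\\0&\text{otherwise.}\end{cases}$$
Interpret $\xi$ as $(0,1,0,0)$ and $\eta$ as $(0,0,1,0)$. Direct substitution shows that $\alpha\xi$, $\eta\beta$, and $\alpha\xi*\eta\beta$ evaluate to $(0,\alpha,0,0)$, $(0,0,\beta,0)$, and $(0,0,0,\alpha\beta)$.

Consider the tuples $((c,m_i,n_i,z_i))_i\in A^5$ in which $c$ does not depend on $i$, $(m_i)$ is a left vector, $(n_i)$ is a right vector, and $\sum z_i=0$. They form a subalgebra, by (1) and the closure properties of left and right vectors. This subalgebra contains the tuple of branch values of each variable in $W$, and hence that of each $s\in T(W)$.

For $t$, the last coordinates of the five values sum to $w-w'\ne0$. So on some branch the value $\Delta$ of $s-t$ has a non-zero last coordinate. In particular, $\Delta$ and $1$ are linearly independent.

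Since $A$ has countable dimension, there is an injective $\mathbb Q$-linear map $h:A\to\mathbb R$ with $h(1)=1$ and $h(\Delta)<0$. Interpret $f$ as $hfh^{-1}$ on $h(A)$ and as $0$ elsewhere, and transport the variables by $h$. This is a real model of that branch, in which $s<t$ and $f$ vanishes on $\mathbb Q$. ∎

**Proof of Corollary 4.3.** In $t_{w,w'}$, replace $\xi$ and $\zeta$ by variables of $W$ that equal $\xi$ and $\eta$ on the first branch. Call the result $s_1$. Then $1+s_1^2$ is at least $s_1$ and at least $0$, so it is a bound on every branch.

If $w=w'$, Theorem 4.2 gives a bound of effective degree at most $(0,1)$. Conversely, let $s$ be such a bound. It mentions only variables of $W$, and no monomial at any nesting level has two factors that contain variables. Replace its variable-free subterms by the rational values they take when $f$ vanishes on $\mathbb Q$. The result is a linear term that agrees with $s$ in all such models. Theorem 4.2 therefore forces $w=w'$. ∎

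## C Proofs for Section 5 (Reduction to Congruences)

**Proof of Lemma 5.1.** Take a frame $\hat D$ over all variables, including $W$, whose space $\hat K$ contains $t$ and the terms of the branch. Treat the variables and the terms $f(\hat d)$, for $\hat d\in\hat D$, as real coordinates. The branch then defines a convex polyhedron $P$, possibly with strict constraints.

Whenever two elements of $\hat D$ agree on $P$, add the equation between their images under $f$. This process terminates and loses no model of the branch. If $P$ becomes empty, the branch is unsatisfiable.

Otherwise, the elements of $\hat K$ that vanish on $P$ form a closed subspace $\hat E$. Let $A$ be the free completion of $\hat K/\hat E$, and write $[s]$ for the value of a term in $A$.

*Claim 1. The branch is satisfiable. It entails $t\le s$ exactly when $[s]\in\hat K/\hat E$ and $[s]-[t]\ge0$ on $P$.*

A model of the branch gives a linear map $\hat K/\hat E\to\mathbb R$. Using the model's $f$, this extends to a homomorphism on $A$. The condition is therefore sufficient.

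Conversely, the values of the subterms of $s$ involve some finite number $m$ of new basis vectors. View these values, and those of $\hat D$, as affine functions on $P\times\mathbb R^m$. Distinct values are distinct functions. By convexity, they remain distinct at a dense set of points.

Each such point defines $f$ consistently on the arguments in question, and so gives a model of the branch. If $t\le s$ is entailed, then $[s]-[t]\ge0$ on a dense subset of $P\times\mathbb R^m$, and hence on all of it. It cannot then depend on the last $m$ coordinates. This proves the claim.

We now build a frame $D$ over $W$, starting from $D=\emptyset$. While some $\hat d\in\hat D$ has $[\hat d]\in[K]\setminus[D]$, add to $D$ a term $d\in K$ with $[d]=[\hat d]$, and update $K$. There are at most $|\hat D|$ steps, and $[K]\subseteq\hat K/\hat E$ throughout. Let $E=\{v\in K:[v]=0\}$. The congruence $N$ that it generates satisfies $[N]=0$.

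*Claim 2. If $s\in T(W)$ and $[s]\in\hat K/\hat E$, then $s\in K+N$. In particular, $[s]=0$ implies $s\in N$.*

Use induction on depth. Write $s=u+\sum_j\lambda_jf(v_j)$ with $u\in\operatorname{span}(1,W)$. If $[v_j]=[v_l]$, then $v_j-v_l\in N$ by induction, so the two summands can be merged modulo $N$.

After merging, the $[v_j]$ are distinct. Since new basis vectors are independent, each $v_j$ with $\lambda_j\ne0$ has $[v_j]\in[\hat D]$. By induction $v_j\in K+N$. The construction of $D$ then gives $d\in D$ with $v_j-d\in N$. Thus $f(v_j)\in K+N$, which proves the claim.

Let $\Pi=\{v\in K:[v]-[t]\ge0\text{ on }P\}$. By Farkas' lemma this is a computable rational polyhedron. The two claims show that the $W$-bounds form $\Pi+N$. ∎

## D Proofs for Section 6 (Moments)

**Proof of Lemma 6.1.** A lift of $\mu$ lifts its subtuples, and its moments lift those of $\mu$. This proves necessity.

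For sufficiency, note that $\mathbb Q[X]$ is a direct sum over the cosets of $N$. After translating, we may work on the coset $N$ with $c=0$.

The tuple $\mu$ and the lifts in (a) and (b) involve finitely many vectors. We may therefore replace $N$ and $Y_0$ by finite-dimensional subspaces that contain these vectors and are still spanned by their intersections with the kernels (for $Y_0$, when $e=1$). Choose a lattice $\Lambda$ that spans $N$, is generated by vectors in $\bigcup_iN_i$, and contains representatives of all the support points involved.

Let $A=\mathbb Q[\Lambda]\otimes\operatorname{Sym}Y_0$, and let $I_i$ be the kernel of
$$A\to\mathbb Q[N/N_i]\otimes\operatorname{Sym}Y_i.$$
When $e=0$, omit all reference to $Y$. The ideal $I_i$ is generated by the $\delta_v-1$ with $v\in\Lambda\cap N_i$ and by $\ker(Y_0\to Y_i)$. Hence $\mathfrak m=\sum_iI_i$ is the maximal ideal generated by all the $\delta_v-1$ and by $Y_0$.

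Subtracting a tuple that lifts preserves (a) and (b). By (a), we may therefore assume that $\mu=(0,\dots,0,a+I_k)$, where $a\in A$ has degree $e$ in $Y_0$. Put
$$J=(I_1\cap\dots\cap I_{k-1})+I_k.$$
It suffices to show that $a\in J$. Indeed, the ideals are homogeneous for the degree in $Y_0$, so the part of $a$ in $I_1\cap\dots\cap I_{k-1}$ can be chosen of degree $e$, and it then lifts $\mu$.

For $j<k$, condition (a) with the $j$th component omitted gives
$$a\in\Big(\bigcap_{i\ne j,k}I_i\Big)+I_k.$$
Thus $I_ja\subseteq J$. Also $I_ka\subseteq J$, so $\mathfrak ma\subseteq J$.

The substitution $\delta_v\mapsto\exp v$ identifies the $\mathfrak m$-adic completion $\hat A$ with the completion of $\operatorname{Sym}(N\oplus Y_0)$. Since $\exp v-1$ is $v$ times a unit, $I_i\hat A=I_i'\hat A$, where $I'_i$ is the polynomial ideal generated by $N_i\oplus\ker(Y_0\to Y_i)$. Completion is flat, so it preserves finite intersections. Hence $J\hat A=J'\hat A$, where
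$$J'=(I'_1\cap\dots\cap I'_{k-1})+I'_k.$$

Expand $a=\sum_da_d$ into homogeneous parts. As $J'$ is homogeneous, every variable multiplies $a_d$ into $J'$. There are three cases.

- If $d\ge k-1$, then $a_d\in J'$ by Fact 3.2.
- If $e\le d\le k-2$, then $a_d=m_0^{d-e}(a)/(d-e)!$, and condition (b) says that $a_d\in J'$.
- If $d<e$, then $a_d=0$.

Ideals of $\hat A$ are closed, so $a\in J\hat A$. By Krull's intersection theorem, $(1+x)a\in J$ for some $x\in\mathfrak m$. Since $xa\in J$, we conclude that $a\in J$. ∎

**Proof of Lemma 6.2.** The space $L(Y)$ contains $\bigoplus_iE_i\otimes Y_i$. To see that it is closed under the rule, we check the remaining case $j=1$ of (b). When that case is required, the zeroth moments lift by admissibility. Then
$$m^1_c(\kappa^f)=\operatorname{sum}_c(\kappa^f)-c\otimes m^0_c(\kappa^f)$$
lifts in $X\otimes Y$, and hence in its summand $X^\circ\otimes Y$. By Lemma 6.1, $\kappa^f$ lifts in $\mathbb Q[X]\otimes Y$. Adding a lift of $\kappa^U$ gives a lift of $\kappa$.

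For minimality, observe that
$$N_i=E_i+\ker(\mathbb Q[V]\to\mathbb Q[V/N_i]).\tag{6}$$
Indeed, the right side is contained in $N_i$, contains $E_i$, and is a congruence.

Let $L$ have the stated closure properties, and let $\kappa$ lift to $s\in V\otimes Y_0$. We show that $\kappa\in L$ by induction on the depth of $s$, treating $s=0$ as the base case. If $s=0$, then $\kappa_i\in(K\cap N_i)\otimes Y_i=E_i\otimes Y_i$.

Otherwise, by (6), we can change $\kappa$ by an element of $\bigoplus_iE_i\otimes Y_i$ so that $s^U$ lifts $\kappa^U$ in $U\otimes Y$ and $s^f$ lifts $\kappa^f$ in $\mathbb Q[X]\otimes Y$. Then $\kappa^f$ is admissible. Moreover, $\operatorname{sum}_c(\kappa^f)$ lifts to $\operatorname{sum}_c(s^f)$, which is zero or has smaller depth than $s$. By induction these sums lie in $L$, so the rule applies. ∎

**Proof of Theorem 6.3.** Use induction on $k$, keeping the frame fixed. For $k=1$, every tuple lifts.

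For $k\ge2$, we first compute the space of admissible tuples for $Y=\mathbf 1$. Condition (a) is computable by induction. Condition (b) for $j=0$ says that the components have equal mass on each coset of $N$.

The case $j=2$ occurs only for $k=4$. Since $\operatorname{Sym}^2X^\circ$ is a direct summand of $X\otimes X$, it says that the second moments, viewed as symmetric tensors, lie in $R$.

Now iterate the rule of Lemma 6.2 in the finite-dimensional space $K^k$ until nothing is added. This gives $L(\mathbf 1)$. By Lemma 6.1, a tuple in $\mathbb Q[D]^k$ lifts in $\mathbb Q[X]$ exactly when it is admissible and each of its sums $\operatorname{sum}_c$ lies in $L(\mathbf 1)$. ∎

## E Proofs for Section 7 (Four Branches)

**Proof of Lemma 7.1.** Fix an index $l$ to omit. For a finite set $D'$ with $D\subseteq D'\subseteq V$, let $G^l$ have center $\mathbb Q[D']$. Its $l$th leaf is $0$, and its other leaves are the images of the center in the $\mathbb Q[V/N_i]$. We choose $D'$ so that, whenever the other three components of $\mu$ have a common lift, they have one in $G^l\otimes Y$.

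A lift involves only a finite-dimensional part of $Y$, so we may assume that $Y$ is finite-dimensional. By the classical decomposition of three subspaces, applied to the kernels, $Y$ without its $l$th leaf is a direct sum of systems of nine types. Eight have a one-dimensional center. The ninth is a plane whose three kernels are distinct lines. Lifting can be checked on each summand, so it suffices to handle these nine.

For a one-dimensional center, the condition is that at most three specified components lift in $\mathbb Q[X]$. Theorem 6.3 computes the tuples that satisfy it.

The plane is unit-free, and its center maps isomorphically onto any two leaves. So any two components have a common lift. Lemma 6.1, for these three branches and $e=1$, leaves only conditions on zeroth moments, which are computable.

We thus know nine finite-dimensional spaces of tuples that lift. Enlarge $D'$ along an enumeration of $V$ until $G^l$ gives the same nine spaces. This terminates because each of their basis vectors has a finitely supported lift. Finally, let $G=\bigoplus_lG^l$, and let $\iota$ be the diagonal inclusion. ∎

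**Proof of Lemma 7.2.** For unit-free $Y$ and $k=4$, admissibility consists of (a) and the conditions on zeroth moments. By Lemma 7.1, recursion (L) then applies exactly the closure operations of Lemma 6.2. Since $L_0(Y)\subseteq L(Y)$, we get
$$L(Y)=\bigcup_nL_n(Y)\qquad\text{for unit-free }Y.\tag{7}$$

All the $Z_n$ have onto maps. We claim that $\rho_n(K^\circ)$ lies in the center of $Z_n^\circ$ for large $n$. Let $Y^*$ have center $\{y\in\mathbb Q^4:\sum y_i=0\}$ and the coordinate maps. It is unit-free. If $z$ is in the center of a system $Z$, then $(\pi_1z,0,0,0)$ lifts in $Z\otimes Y^*$ exactly when $z\in\sum_i\ker\pi_i$. Applying (7) to $Y^*$ and a basis of $K^\circ$ proves the claim.

Now let $\kappa\in(K^\circ\otimes K^\circ)^4$, and let $Z$ be either $X$ or $Z_m$ with $m$ large. The space $K^\circ$ maps into the summand $Z^\circ$, so replacing $Z$ by $Z^\circ$ does not affect whether $\kappa$ lifts. Thus (7) with $Y=Z^\circ$ shows that $\kappa$ lifts in $X\otimes Z$ exactly when it lifts in $Z_n\otimes Z$ for all large $n$.

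Apply this first with $Z=X$. Then exchange the factors and apply it with $Z=Z_n$. It follows that $\kappa\in R$ exactly when $\kappa$ lifts in some $Z_n\otimes Z_m$. Using the homomorphisms $Z_n\to Z_{n+1}$, we may take $n=m$. ∎

**Proof of Lemma 7.3.** The space $R_n$ is defined by finite-dimensional linear algebra, so it commutes with extension of scalars. We have
$$\kappa\in R_n\otimes\mathbb F\iff\kappa(H_n(Y))\subseteq L_n(Y)\text{ for every system }Y\text{ over }\mathbb F.\tag{8}$$
For the forward direction, apply $\mathrm{id}\otimes h$ to a lift of $\kappa$, where $h\in\operatorname{Hom}(Z_n,Y)$. For the converse, take $Y=Z_n\otimes\mathbb F$ and $g=\rho_n$.

By Lemma 7.2 and (8), $R\otimes\mathbb F\subseteq R(Y)$ for every $Y$. Suppose that $\kappa\notin R\otimes\mathbb F$. Let $\chi_n(g)$ be the pp formula $g\in H_n$, and let $\psi_n(g)$ be the pp formula $\kappa(g)\in L_n$. By (8), $\chi_n\not\subseteq\psi_n$ for all $n$. Lemma 3.4 gives a test system $Y$ with $\kappa\notin R(Y)$. ∎

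**Proof of Lemma 7.4.** Write the recursions (H) and (L) in $Y$ as $H_{n+1}=\Phi(H_n)$ and $L_{n+1}=\Psi(L_n)$. The operators $\Phi$ and $\Psi$ are monotone and do not depend on $n$.

*Finite-dimensional and generic systems.* Here $H_n$ and $L_n$ are subspaces of finite-dimensional spaces over $\mathbb F$ or $\mathbb F(\theta)$. We iterate each recursion until two consecutive values agree, which gives $H_\infty$ and $L_\infty$. Then $R(Y)$ is given by linear equations. Over $\mathbb F(\theta)$, we clear denominators and compare coefficients to obtain equations over $\mathbb F$.

*Adic and Prüfer systems.* Let $O=\mathbb F[[\varepsilon]]$, and let $M$ be $O$ or $\mathbb F((\varepsilon))/O$. The $H_n$ and $L_n$ are $O$-submodules of finite powers of $M$. The operators $\Phi$ and $\Psi$ are built from finite direct sums and from images and preimages under explicit matrices over $\mathbb F[\varepsilon]$.

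The module $L_\infty$ is the least submodule $L\supseteq L_0$ with $\Psi(L)\subseteq L$, because each use of (L) has finitely many premises.

The module $H_\infty$ is the greatest submodule $H$ with $H\subseteq\Phi(H)$. Any such $H$ lies in every $H_n$, since $H_0$ is the whole space. Conversely, let $g\in H_\infty$. For each $n$, the witnesses in (H) for $g\in H_{n+1}$ form a non-empty coset of a submodule of a fixed finite power of $M$. These cosets decrease with $n$. That power of $M$ is either Artinian or finitely generated over the complete local ring $O$, so it is linearly compact. The cosets therefore have a common point, and $g\in\Phi(H_\infty)$.

Every submodule of $O^r$ has $r$ generators, so first-order formulas over $O$ can quantify over submodules. If $M=O$, the two descriptions above are therefore explicit first-order definitions of $H_\infty$ and $L_\infty$.

If $M=\mathbb F((\varepsilon))/O$, we use Matlis duality. Taking annihilators is an inclusion-reversing bijection between the submodules of $M^r$ and those of $O^r$. It preserves direct sums, and exchanges images and preimages under transposed matrices. So the annihilators of $H_\infty$ and $L_\infty$ have explicit first-order definitions. The condition $\kappa(H_\infty)\subseteq L_\infty$ says that the transpose of $\kappa$ maps the annihilator of $L_\infty$ into that of $H_\infty$.

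In both cases we obtain
$$R(Y)=\{\kappa:A_\kappa H'\subseteq L'\},$$
where $H'\subseteq O^r$ and $L'\subseteq O^{r'}$ are definable submodules, and $A_\kappa$ is a matrix over $\mathbb F[\varepsilon]$ that depends linearly on $\kappa$. By Krull's intersection theorem, $R(Y)$ is the intersection over $j$ of the subspaces
$$\{\kappa:A_\kappa(H'+\varepsilon^jO^r)\subseteq L'+\varepsilon^jO^{r'}\}.$$
For each $j$, the modules $H'+\varepsilon^jO^r$ and $L'+\varepsilon^jO^{r'}$ have finite generating sets with entries in $\mathbb F[\varepsilon]$. We find such sets by enumerating candidates and testing them with Fact 3.5. The $j$th subspace is then computed by linear algebra modulo $\varepsilon^j$. ∎
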